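# Estimating Entropy to High Accuracy with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many memory states a time-invariant randomized machine needs to estimate the entropy of a distribution on $n$ symbols from an unlimited stream of samples. For additive error $\epsilon$ and failure probability $\delta$, Berg, Ordentlich and Shayevitz proved a lower bound of order $n+(\log n)/\epsilon$ and, for $\epsilon$ not too small, an upper bound of order $n\log^4 n/(\epsilon^2\delta)$. This leaves open whether the alphabet size must multiply the quadratic cost of accuracy. We show that it need not: $O(\log^2 n\,\log(1/\delta)/\epsilon^2)+(n/\epsilon)\,\mathrm{polylog}(n/\epsilon)$ states always suffice, and the first term is always necessary. The memory complexity is therefore $\Theta(\log^2 n\,\log(1/\delta)/\epsilon^2)$ whenever $\epsilon\le 1/(n\,\mathrm{polylog}\,n)$. The estimator writes entropy as a sum of corrections whose amplitudes shrink faster than their costs grow, and computes the sum starting from its least significant digit. For $1/n\ll\epsilon\ll1$ we narrow the gap but do not close it.

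## 1. Introduction

Inference under memory constraints is a basic problem of learning theory. In its classical form, samples are free, and the learner is a finite-state machine that applies the same update rule at every step (Hellman and Cover, 1970). The difficulty of a task is measured by its *memory complexity*, the least number of states with which it can be solved. Finding this number up to a constant factor fixes the required number of bits up to an additive constant. Berg et al. (2024a) survey the area.

Entropy estimation combines two sources of difficulty. A machine needs order $n$ states just to tell whether a distribution on $n$ symbols is uniform (Berg et al., 2022). It needs order $1/\epsilon^2$ states just to estimate the bias of a coin (Leighton and Rivest, 1986). The known estimators store a symbol while also maintaining a running average, so they pay the product of the two costs. The best of them uses about $n/\epsilon^2$ states (Berg et al., 2024b), and the known lower bounds do not show whether this product is necessary.

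We introduce the *Entropy by Multilevel Residues (EMR)* estimator, which avoids the product. At high accuracy it replaces the factor $n$ by $\log^2 n$, and we prove that this is optimal.

### 1.1 Major Contributions and Outline

The first contribution is a *multilevel decomposition of entropy*. Up to a negligible error, we write entropy as $f_1+\dots+f_J$. Comparing $f_j$ with a threshold becomes about twice as expensive with each level. However, the range of $f_j$ shrinks slightly faster than that, simultaneously for all distributions. The cost of estimating $f_j$ is the product of these two quantities, and the products are summable.

The second contribution is the *EMR estimator and its optimality*. A finite-state machine cannot cheaply add two estimates in the obvious way, since storing the first multiplies the number of states used for the second. We show that the costs can nevertheless be made to add. A matching lower bound then gives the memory complexity of entropy, and of mutual information, at high accuracy.

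Section 2 reviews earlier work. Section 3 states the model and the results. Section 4 constructs the decomposition, and Section 5 proves the upper and lower bounds. Sections 6 and 7 discuss other resources and the remaining gap.

## 2. Background

Logarithms are natural unless a base is shown. The letter $C$ and all asymptotic notation refer to universal constants.

### 2.1 Background on Finite-Memory Inference

#### 2.1.1 Testing and Estimating a Coin

Hellman and Cover (1970) found the optimal error for testing two simple hypotheses with $S$ states. Their machines change their decision only on rare events, which is affordable when samples are free. For estimating the bias of a coin, the optimal mean squared error is $\Theta(1/S)$ (Leighton and Rivest, 1986). The lower bound uses the following classical result.

**Theorem 2.1** (Markov chain tree theorem; see Leighton and Rivest, 1986). *Let $P$ be an irreducible finite transition matrix. The stationary probability of a state $z$ is proportional to $\sum_{\mathcal T}\prod_{(a,b)\in\mathcal T}P_{ab}$, where $\mathcal T$ ranges over the spanning trees directed toward $z$.*

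#### 2.1.2 Entropy Estimation

Let $H(p)=\sum_i p_i\log(1/p_i)$. With unlimited memory, estimating $H(p)$ within $\epsilon$ takes $\Theta\big(n/(\epsilon\log n)+\log^2 n/\epsilon^2\big)$ samples (Jiao et al., 2015; Wu and Yang, 2016). Acharya et al. (2019) and Aliakbarpour et al. (2022) gave sample-efficient estimators with $O(\log(n/\epsilon))$ bits of memory. A recent preprint (arXiv:2612.32352, Corollary C.5) shows that $\Theta(\log(n/\epsilon))$ bits is the minimum for a fixed update rule. These results determine the number of states only up to a polynomial.

The closest work is that of Berg et al. (2024b), who introduced the quantity $S^*(n,\epsilon,\delta)$ defined in Section 3. For $\epsilon$ below a constant they proved $S^*=\Omega(n+(\log n)/\epsilon)$. They also proved $S^*=O(n\log^4n/(\epsilon^2\delta))$ for $\epsilon$ not too small. Their estimator uses Morris counters, whose bias restricts the guarantee to errors above $10^{-5}$ bits.

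### 2.2 Background on Counting Distinct Symbols

Entropy can be read off from the expected number of distinct symbols in samples of different sizes (see Chao et al., 2013). We use the following version of this identity.

For $s\in(0,1]$, let $M_s$ be a random integer with $\Pr(M_s=r)=s(1-s)^{r-2}$ for $r\ge2$. Let $T_s$ be the set of symbols seen in $M_s$ independent samples from $p$. For $A\subseteq[n]$, summing a geometric series gives
$$\Pr(T_s\cap A\ne\emptyset)=\phi_s(p(A)),\qquad \phi_s(x)=x+\frac{x(1-x)}{x+s(1-x)}.\tag{2.1}$$
Since $\int_0^1\phi_s(x)\,ds=x+x\log(1/x)$, we have
$$H(p)=-1+\int_0^1\sum_{i=1}^n\phi_s(p_i)\,ds=-1+\int_0^1\mathbb E|T_s|\,ds.\tag{2.2}$$

We will count distinct symbols after hashing them, and will control the collisions with the following inequality.

**Theorem 2.2** (Freedman, 1975). *Suppose a martingale has increments bounded by $1$ in absolute value, and their conditional variances always sum to at most $V$. Then its total change is at least $x$ in absolute value with probability at most $2\exp\big(-x^2/(2V+2x/3)\big)$.*

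## 3. Data Model and Overview of Main Results

The data are independent samples $X_1,X_2,\dots$ from an unknown distribution $p$ on $[n]$. An *$S$-state machine* consists of an initial state $Z_0$, stochastic $S\times S$ matrices $K_1,\dots,K_n$, and an estimate $\hat H(z)$ attached to each state $z$. At time $t$ it moves from $Z_{t-1}$ to $Z_t$ according to $K_{X_t}$. It has no clock and no stored random seed beyond its state.

Following Berg et al. (2024b), let $S^*(n,\epsilon,\delta)$ be the least $S$ for which some machine satisfies
$$\sup_p\ \limsup_{t\to\infty}\ \Pr\big(|\hat H(Z_t)-H(p)|>\epsilon\big)\le\delta.$$
Throughout, $n\ge2$, $0<\epsilon\le1/30$, $0<\delta\le1/3$, and $\Lambda=\log(n/\epsilon)$.

### 3.1 Summary of Main Results

**Theorem 3.1.** *For all such $n,\epsilon,\delta$,*
$$\frac{\log^2 n\,\log(1/\delta)}{2592\,\epsilon^2}\ \le\ S^*(n,\epsilon,\delta)\ \le\ C\left(\frac{\log^2 n\,\log(1/\delta)}{\epsilon^2}+\frac{n\Lambda^{19}}{\epsilon}\right).$$
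*In particular, if $\epsilon\le1/(n\log^{17}n)$, then*
$$S^*(n,\epsilon,\delta)=\Theta\!\left(\frac{\log^2 n\,\log(1/\delta)}{\epsilon^2}\right).$$

The exponents $17$ and $19$ have not been optimized. The proof also gives a minimax rate for squared error. Let $\mathrm{MSE}^*(n,S)$ be the infimum, over $S$-state machines, of $\sup_p\limsup_t\mathbb E(\hat H(Z_t)-H(p))^2$.

**Corollary 3.2.** *If $S\ge Cn^2\log^{36}n$, then $\mathrm{MSE}^*(n,S)=\Theta(\log^2n/S)$.*

In this range, a learner with $S$ states and unlimited samples does as well, up to a constant, as one with $S$ samples and unlimited memory.

**Corollary 3.3.** *If $\epsilon\le1/(n^2\log^{17}n)$, the memory complexity of estimating the mutual information of a distribution on $[n]\times[n]$ is $\Theta(\log^2 n\,\log(1/\delta)/\epsilon^2)$.*

The estimator is built from functions of the following form.

**Definition 3.4.** An *expansion* is a function
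$$f(p)=c_0+\sum_{a=1}^m c_a\,\phi_{s_a}(p(A_a)),\qquad A_a\subseteq[n],\quad s_a\in(0,1].$$
Its *length* is $m\ge1$, its *weight* is $\sum_{a\ge1}|c_a|$, and its *amplitude* is $\sup_p|f(p)|$.

We will show that the leading cost of estimating an expansion is its weight times its amplitude, divided by $\epsilon^2$. Cancellation among the terms can make the amplitude far smaller than the weight. Section 4 splits entropy into expansions with this property, and Algorithm 1 adds them. The machine that runs the algorithm is described in Section 5.

> **Algorithm 1: Entropy by Multilevel Residues (EMR)**
>
> **Input:** expansions $f_1,\dots,f_J$, a bound $R\ge\epsilon$ on $|\sum_jf_j|$, accuracy $\epsilon$, failure probability $\delta$.
> **Output:** an estimate of $\sum_jf_j(p)$.
>
> 1. Set $u=0$. Let $r_*$ be the least integer with $2^{r_*}\epsilon\ge8R$.
> 2. For $r=1,\dots,r_*$:
>    - Set $Q=2^r\epsilon$ and $v=0$.
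>    - For $j=J,\dots,1$, estimate $f_j(p)$ within $Q/(64j^2)$, with failure probability $\delta8^{-r}2^{-j}$. Add the estimate to $v$ modulo $Q$, and round $v$ to the nearest multiple of $Q/(64\max\{j-1,1\}^2)$.
>    - Replace $u$ by whichever of $u$ and $u+Q/2$ is closer to $v$ modulo $Q$.
> 3. Return the number in $[-Q/2,Q/2)$ congruent to $u$ modulo $Q$.

### 3.2 Comparisons with Related Algorithms

#### 3.2.1 Comparison with Sample-and-Average Estimators

The estimators of Acharya et al. (2019), Aliakbarpour et al. (2022) and Berg et al. (2024b) draw a symbol $X$, estimate $\log(1/p_X)$, and average the results. Every value of the running average must coexist in memory with every symbol. In EMR, a frequent symbol is treated individually only in late corrections. These take few values at resolution $\epsilon$, so few copies of the expensive computation are needed.

#### 3.2.2 Comparison with Multilevel and Phase Estimation Methods

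Telescoping through approximations of increasing cost is the idea of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). There, small variance saves samples. Here, small amplitude saves states, and the amplitude must be small for every $p$ at once. Recovering a number from noisy residues, finest digit first, follows the phase estimation procedure of Kitaev (1995). We use that order because the most expensive digits are then computed while the memory is nearly empty.

## 4. Analysis of Entropy under Hashing

### 4.1 A Finite Expansion

We begin by discretizing (2.2). Let $k_*$ be the least power of two with $k_*\ge4n/\epsilon$. Sums over $k$ below run over $k\in\{2,4,\dots,k_*\}$, a set of size $O(\Lambda)$.

**Lemma 4.1.** *There are positive measures $\nu_k$ on $[1/k,2/k]$, each with total mass $1/k$ and $O(\Lambda)$ atoms, such that*
$$\tilde H(p)=-1+\sum_k\int\mathbb E|T_s|\,\nu_k(ds)$$
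*satisfies $|\tilde H(p)-H(p)|\le\epsilon/2$ for every $p$.*

This is a routine quadrature estimate, proved in the Appendix. Since $\mathbb E|T_s|=\sum_i\phi_s(p_i)$, the function $\tilde H$ is an expansion, but its weight is of order $n$. We reduce the weight by hashing.

### 4.2 Estimates for Hashed Counts

A *sketch* is a function of sets $T\subseteq[n]$ of the form
$$D(T)=\sum_{a=1}^mc_a\mathbf 1\{T\cap A_a\ne\emptyset\}.$$
Its length is $m$ and its weight is $\sum_a|c_a|$. By (2.1), $\mathbb E D(T_s)$ is an expansion with the same length and weight. The exact count $|T|$ is a sketch of length and weight $n$.

The next lemma is a two-sided version of the usual random construction of lossless expanders (see Capalbo et al., 2002), followed by one step of Richardson extrapolation.

**Lemma 4.2.** *Let $k,B\ge2$ be integers and $0<\gamma\le1$. There is a sketch $D$ of weight at most $5kB$ and length $O(kB^2\gamma^{-2}\log n)$ such that, for every $T\subseteq[n]$,*
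$$\big|D(T)-|T|\big|\le\left(\frac{3\gamma}{B}+\frac1{B^2}\right)|T|\left(1+\frac{|T|}{k}\right)^2.$$

*Proof.* Let $d=\lceil8B\gamma^{-2}\log(2n)\rceil$. For $N\in\{kB,2kB\}$, draw independent uniformly random maps $h_1,\dots,h_d:[n]\to[N]$, and set
$$D_N(T)=\frac1d\sum_{i=1}^d|h_i(T)|=\frac1d\sum_{i=1}^d\sum_{b=1}^N\mathbf 1\{T\cap h_i^{-1}(b)\neq\emptyset\}.$$
This sketch has length $dN$ and weight $N$. Fix $T$ of size $t\ge1$, and write $w=1+t/k$. The mean of $D_N(T)$ is $\mu_N(t)=N(1-(1-1/N)^t)$.

Reveal the $dt$ values $h_i(x)$, $x\in T$, one at a time, and consider the Doob martingale of $dD_N(T)$. Suppose $l$ values of the current map have been revealed and occupy $o$ buckets. The conditional mean of its final number of occupied buckets is $N-(N-o)(1-1/N)^{t-l}$. The next increment is therefore
$$(\xi-\mathbb E\xi)(1-1/N)^{t-l-1},$$
where $\xi$ indicates that the next value opens a new bucket and the expectation is conditional. This increment is at most $1$ in absolute value. Its conditional variance is at most $\Pr(\xi=0)=o/N\le w/B$.

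Theorem 2.2, with $V=dtw/B$ and $x=\gamma V$, gives
$$\Pr\left(|D_N(T)-\mu_N(t)|\ge\frac{\gamma tw}{B}\right)\le2\exp\left(-\frac{3\gamma^2dtw}{8B}\right)\le2(2n)^{-3t}.$$
There are at most $n^t$ sets of size $t$, and $\sum_{t\ge1}2(8n^2)^{-t}<1$. For each of the two values of $N$, we can therefore fix maps such that
$$|D_N(T)-\mu_N(t)|\le\gamma tw/B\qquad\text{for all }T.\tag{4.1}$$

The Bonferroni inequalities give
$$\mu_N(t)=t-\binom t2\frac1N+e_N,\qquad 0\le e_N\le\binom t3\frac1{N^2}.$$
Set $D=2D_{2kB}-D_{kB}$, which has weight $5kB$ and length $3dkB$. The terms containing $\binom t2$ cancel, so
$$|2\mu_{2kB}(t)-\mu_{kB}(t)-t|\le\frac{t^3}{k^2B^2}\le\frac{tw^2}{B^2}.$$
Adding the errors from (4.1) proves the claim. ∎

Without the extrapolation, the relative error at $|T|\approx k$ would be of order $1/B$. The extra factor $\gamma$ is what makes the costs of the levels summable.

### 4.3 The Multilevel Decomposition

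**Theorem 4.3.** *Let $J=\lceil\log_2n\rceil$. There are expansions $f_1,\dots,f_J$ with $\sum_jf_j=\tilde H$, whose weights, amplitudes and lengths are at most*
$$W_j=C2^j\log n,\qquad R_j=Cj^{-9}2^{-j}\log n,\qquad m_j=Cj^{18}2^jn\Lambda^2.$$

*Proof.* If $k2^j<n$, let $D_{k,j}$ be the sketch of Lemma 4.2 with $B=2^j$ and $\gamma=j^{-9}$, and call $k$ *hashed at level $j$*. Otherwise let $D_{k,j}(T)=|T|$. At most $\log_2n$ values of $k$ are hashed at any level. Define the expansion
$$F_j(p)=-1+\sum_k\int\mathbb E D_{k,j}(T_s)\,\nu_k(ds).$$
Nothing is hashed at level $J$, so $F_J=\tilde H$.

*Weight.* Since $\nu_k$ has mass $1/k$, the weight of $F_j$ is at most
$$\sum_{k<n2^{-j}}\frac{5k2^j}{k}+\sum_{k\ge n2^{-j}}\frac nk\le2^j(5\log_2n+2).$$

*Length.* The hashed values of $k$ sum to at most $2n2^{-j}$. Their sketches thus have total length $O(j^{18}2^jn\log n)$. The remaining sketches have total length $O(n\Lambda)$. Each sketch is used at $O(\Lambda)$ atoms, so $F_j$ has length $O(j^{18}2^jn\Lambda^2)$.

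*Error.* Let $\mathcal E$ be a standard exponential variable. For $s\ge1/k$, the variable $M_s$ is stochastically dominated by $2+k\mathcal E$. Since $|T_s|\le M_s$ and $k\ge2$,
$$\mathbb E\left[|T_s|\left(1+\frac{|T_s|}k\right)^2\right]\le k\,\mathbb E(2+\mathcal E)^3=38k.$$
By Lemma 4.2, each hashed $k$ contributes at most $38(3j^{-9}2^{-j}+4^{-j})$ to $|F_j-\tilde H|$. Hence
$$\sup_p|F_j(p)-\tilde H(p)|\le Cj^{-9}2^{-j}\log n.\tag{4.2}$$

Now set $f_1=F_1$ and $f_j=F_j-F_{j-1}$ for $j\ge2$. The bounds on weight and length follow by addition. The amplitude bound follows from (4.2), together with $|\tilde H|\le2\log n$ when $j=1$. ∎

## 5. Performance Guarantees for Entropy Estimation

We build machines from *procedures*. A procedure has finitely many working states, one of them initial, and finitely many exits. It reaches an exit almost surely under every $p$. Its *size* is the number of working states.

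Procedures are composed by redirecting each exit of one to the initial state of another, so sizes add. Holding one of $v$ values in memory while a procedure runs takes $v$ copies of that procedure. Arithmetic on the held value and the exit label is part of the wiring and takes no states. A procedure that returns a constant has size zero. The final exits become absorbing states, so the limiting error of the machine is the error of the returned value.

A coin with bias $\phi_s(p(A))$ is a procedure of size two. In either state, a sample in $A$ causes exit $1$. On any other sample, the first state moves to the second. The second state takes exit $0$ with probability $s$ and otherwise stays in place.

### 5.1 Estimating One Expansion

The following comparison procedure combines the rare transitions of Hellman and Cover (1970) with the standard Poisson method for exponentiating the bias of a coin (see Flajolet et al., 2011).

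**Lemma 5.1.** *Let $f$ be an expansion of weight $W$ and length $m$. For any $L>0$ and $\theta\in\mathbb R$, there is a procedure of size $O(LW+m\log(2m))$, with exits "high" and "low", such that for every $p$,*
$$\tfrac12e^{L(f(p)-\theta)}\le\frac{\Pr(\mathrm{high})}{\Pr(\mathrm{low})}\le e^{L(f(p)-\theta)}.$$

*Proof.* Let $y_a=\phi_{s_a}(p(A_a))$ if $c_a\ge0$, and $y_a=1-\phi_{s_a}(p(A_a))$ otherwise. With $\lambda_a=L|c_a|$, the difference $Lf-\sum_a\lambda_ay_a$ does not depend on $p$. Set $N_a=\lceil2\lambda_a+\log_2(2m)\rceil$.

An *attempt* consists of steps $a=1,\dots,m$. Step $a$ draws $r\in\{0,\dots,N_a\}$ with probability $\lambda_a^r/(r!\,z_a)$, where $z_a$ is the normalizing constant. It then tosses the coin of bias $y_a$ a total of $r$ times, counting down, and passes if every toss shows $1$. This takes $1+2N_a$ states. The step passes with probability
$$\frac1{z_a}\sum_{r=0}^{N_a}\frac{(\lambda_ay_a)^r}{r!}=\frac{e^{\lambda_ay_a}}{z_a}(1-\zeta_a),$$
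where $\zeta_a=\Pr(Y_a>N_a)$ for a Poisson variable $Y_a$ of mean $\lambda_ay_a$. Markov's inequality applied to $2^{Y_a}$ gives
$$\zeta_a\le2^{-N_a}e^{\lambda_a}\le\frac1{2m}.$$
The attempt stops at its first failed step. It passes all steps with probability $\kappa\,\omega(p)\,e^{Lf(p)}$, where $\omega(p)=\prod_a(1-\zeta_a)\in[1/2,1]$ and $\kappa>0$ does not depend on $p$.

Add a base state, and define $\alpha\in(0,1)$ by $\alpha/(1-\alpha)=\kappa e^{L\theta}$. From the base state, exit "low" with probability $\alpha$, and otherwise make an attempt. Exit "high" if the attempt passes, and return to the base state if it fails.

Successive excursions from the base state are independent and identically distributed. The procedure therefore halts almost surely, and
$$\frac{\Pr(\mathrm{high})}{\Pr(\mathrm{low})}=\frac{(1-\alpha)\kappa\,\omega(p)e^{Lf(p)}}{\alpha}=\omega(p)e^{L(f(p)-\theta)}.$$
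Its size is $1+\sum_a(1+2N_a)=O(LW+m\log(2m))$. ∎

**Corollary 5.2.** *Let $f$ have weight at most $W$, length at most $m$, and amplitude at most $R$. For any $\rho>0$ and $0<\beta\le1/2$, there is a procedure of size at most*
$$C\left(\frac{RW\log(1/\beta)}{\rho^2}+\frac{Rm\log(2m)}{\rho}\right)$$
*that estimates $f(p)$ within $\rho$ with probability at least $1-\beta$, for every $p$.*

*Proof.* If $\rho\ge R$, return $0$. Otherwise let $I=\lceil4R/\rho\rceil\le5R/\rho$ and $\theta_i=-R+i\rho/2$. Take $L=(2/\rho)\log(2/\beta)$, so that $b:=e^{-L\rho/2}=\beta/2$. Run the comparisons of Lemma 5.1 at $\theta_0,\dots,\theta_{I-1}$ in order. Return the first threshold that gives "low", or $\theta_I$ if there is none. The size bound follows from Lemma 5.1.

Since $\theta_I\ge f(p)$, an output below $f(p)-\rho$ requires "low" at some threshold below $f(p)-\rho$. This has probability at most
$$\sum_{\theta_i<f(p)-\rho}2e^{-L(f(p)-\theta_i)}\le\frac{2b^2}{1-b}\le b.$$
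An output above $f(p)+\rho$ requires "high" at the threshold in $(f(p)+\rho/2,\,f(p)+\rho]$. This has probability at most $b$. ∎

**Example (a single level).** The expansion $\tilde H$ has weight at most $n$, length $O(n\Lambda^2)$ and amplitude at most $2\log n$. Corollary 5.2 alone therefore gives
$$S^*(n,\epsilon,\delta)=O\left(\frac{n\log n\,\log(1/\delta)}{\epsilon^2}+\frac{n\Lambda^3\log n}{\epsilon}\right).$$
This recovers the upper bound of Berg et al. (2024b) and has no accuracy floor. It still contains the product $n/\epsilon^2$, which we now remove.

### 5.2 Adding Estimates

The next theorem applies to arbitrary real functions of $p$.

**Theorem 5.3.** *Let $f=f_1+\dots+f_J$ satisfy $|f|\le R$, where $R\ge\epsilon$. Suppose that for all $\rho>0$ and $0<\beta\le1/2$, each $f_j$ can be estimated within $\rho$, with failure probability at most $\beta$, by a procedure of size at most $a_j\log(1/\beta)/\rho^2+b_j/\rho$. Put*
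$$\mathcal A=\sum_jj^7a_j,\qquad\mathcal B=\sum_jj^4b_j.$$
*Then Algorithm 1 can be run by a machine with at most*
$$C\left(\frac{\mathcal A\log(1/\delta)}{\epsilon^2}+\frac{\mathcal B\log(2R/\epsilon)}{\epsilon}+\frac R\epsilon\right)$$
*states. For every $p$ and every integer $r\ge0$, its output $\hat f$ satisfies*
$$\Pr\big(|\hat f-f(p)|>2^r\epsilon\big)\le8^{-r}\delta.$$

*Proof.* Call the $r$th pass through the outer loop *stage $r$*, and write $Q_r=2^r\epsilon$ and $\rho_{r,j}=Q_r/(64j^2)$.

*Number of states.* While $f_j$ is being estimated in stage $r$, the machine holds $u$ and $v$. The value $u$ is a multiple of $\epsilon$ in $[0,Q_{r-1})$, so it has $2^{r-1}$ possibilities. The value $v$ is a multiple of $\rho_{r,j}$ modulo $Q_r$, so it has $64j^2$ possibilities. We use a separate group of states for each pair $(r,j)$. The number of working states is then at most
$$\sum_{r=1}^{r_*}\sum_{j=1}^J2^{r-1}\cdot64j^2\left(\frac{a_j\log(8^r2^j/\delta)}{\rho_{r,j}^2}+\frac{b_j}{\rho_{r,j}}\right)\le C\sum_{r=1}^{r_*}\left(\frac r{2^r}\cdot\frac{\mathcal A\log(1/\delta)}{\epsilon^2}+\frac{\mathcal B}{\epsilon}\right),$$
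where we used $\log(8^r2^j/\delta)\le Crj\log(1/\delta)$. The series $\sum_r r2^{-r}$ converges, and $r_*=O(\log(2R/\epsilon))$. There are also $2^{r_*}<16R/\epsilon$ output states. This proves the bound on the number of states.

*One stage.* Fix $p$, write $f=f(p)$, and let $\|x\|_Q$ be the distance from $x$ to $Q\mathbb Z$. Call a stage *good* if all $J$ of its estimates have the prescribed accuracy. Stage $r$ is good with probability at least $1-8^{-r}\delta$, whatever happened earlier. At the end of a good stage, summing the estimation and rounding errors gives
$$\|v-f\|_{Q_r}\le\frac32\sum_j\rho_{r,j}+\frac12\rho_{r,1}\le\frac{Q_r}{64}\left(\frac{\pi^2}4+\frac12\right)<\frac{Q_r}{16}.\tag{5.1}$$

Let $u_r$ be the value of $u$ after stage $r$, and let $e_r=\|u_r-f\|_{Q_r}$. The two candidates for $u_r$ are antipodal on the circle $\mathbb R/Q_r\mathbb Z$, so their distances to $v$ sum to $Q_r/2$. The chosen candidate is thus within $Q_r/4$ of $v$. By (5.1),
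$$\text{stage }r\text{ good}\ \Longrightarrow\ e_r\le\tfrac5{16}Q_r.\tag{5.2}$$

One of the two candidates is at distance exactly $e_{r-1}$ from $f$ on this circle. If the stage is good and $e_{r-1}\le\frac5{16}Q_{r-1}=\frac5{32}Q_r$, that candidate is within $\frac7{32}Q_r<\frac14Q_r$ of $v$. It is then the one chosen, so
$$\text{stage }r\text{ good and }e_{r-1}\le\tfrac5{16}Q_{r-1}\ \Longrightarrow\ e_r=e_{r-1}.\tag{5.3}$$

*The final error.* Fix $0\le r<r_*$. With probability at least $1-8^{-r}\delta$, stages $r+1,\dots,r_*$ are all good. On this event, (5.2) and repeated use of (5.3) give
$$e_{r_*}=e_{r+1}\le\tfrac5{16}Q_{r+1}<2^r\epsilon.$$
Moreover, $|f|+e_{r_*}\le(\frac18+\frac5{16})Q_{r_*}<\frac12Q_{r_*}$. The returned representative of $u_{r_*}$ is therefore the one nearest to $f$, and $|\hat f-f|=e_{r_*}$.

For $r\ge r_*$, the inequality $|\hat f-f|\le\frac58Q_{r_*}<2^r\epsilon$ always holds. ∎

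**Corollary 5.4.** *There is a machine with $O\big(\log^2n\,\log(1/\delta)/\epsilon^2+n\Lambda^{19}/\epsilon\big)$ states whose output satisfies $\Pr(|\hat H-H(p)|>2^r\epsilon)\le8^{-r}\delta$ for every $p$ and every integer $r\ge0$.*

*Proof.* Take the expansions of Theorem 4.3, and note that $\log(2m_j)=O(\Lambda)$ for $j\le J$. By Corollary 5.2, the hypothesis of Theorem 5.3 holds with
$$a_j=CR_jW_j=O(j^{-9}\log^2n),\qquad b_j=CR_jm_j\log(2m_j)=O(j^9n\Lambda^4).$$
Thus $\mathcal A=O(\log^2n)$ and $\mathcal B=O(J^{14}n\Lambda^4)=O(n\Lambda^{18})$. Apply Theorem 5.3 to $\tilde H$, with accuracy $\epsilon/2$ and $R=2\log n$. Lemma 4.1 adds at most $\epsilon/2$ to the error. ∎

### 5.3 Optimality

The lower bound restricts the machine to a one-parameter family and follows the tree method of Leighton and Rivest (1986), keeping track of $\delta$.

**Theorem 5.5.** $S^*(n,\epsilon,\delta)\ge\log^2n\,\log(1/\delta)/(2592\,\epsilon^2)$.

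*Proof.* Let $p_\theta$ give mass $1-\theta$ to the first symbol and mass $\theta/(n-1)$ to each other symbol. For $\theta\in[1/6,1/3]$,
$$\frac d{d\theta}H(p_\theta)=\log\frac{(1-\theta)(n-1)}\theta\ge\log n.$$
Set $\alpha=3\epsilon/\log n$, which is at most $1/6$. Let $I=\lfloor1/(6\alpha)\rfloor\ge1/(12\alpha)$ and $\theta_i=1/6+i\alpha$ for $0\le i\le I$. Consecutive entropies $H(p_{\theta_i})$ differ by at least $3\epsilon$.

Take a valid $S$-state machine, and fix $\delta'\in(\delta,1/2)$. All the $p_\theta$ have full support, so they reach the same states, and we delete the others. Modify the machine to return to its initial state with probability $\eta>0$ at each step. The new chain is irreducible, and its stationary law is $\sum_{t\ge0}\eta(1-\eta)^t\,\mathrm{Law}(Z_t)$. For small enough $\eta$, its stationary error probability is at most $\delta'$ at each of the finitely many $\theta_i$.

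The new transition matrix has the form $(1-\theta)U+\theta V$, with $U$ and $V$ stochastic. By Theorem 2.1, the stationary probability of a state $z$ is proportional to
$$\sum_{r=0}^{S-1}c_{z,r}\,\theta^r(1-\theta)^{S-1-r},$$
where the coefficients $c_{z,r}\ge0$ do not depend on $\theta$. At $\theta_i$, the stationary law is therefore the first marginal of
$$\mu_i(z,r)\propto c_{z,r}e^{\lambda_ir},\qquad\lambda_i=\log\frac{\theta_i}{1-\theta_i}.$$
Let $\bar r_i\in[0,S-1]$ be the mean of $r$ under $\mu_i$. Direct calculation gives
$$\mathrm{KL}(\mu_{i+1}\|\mu_i)+\mathrm{KL}(\mu_i\|\mu_{i+1})=(\lambda_{i+1}-\lambda_i)(\bar r_{i+1}-\bar r_i).\tag{5.4}$$

The event $|\hat H(z)-H(p_{\theta_i})|\le\epsilon$ has probability at least $1-\delta'$ under $\mu_i$ and at most $\delta'$ under $\mu_{i+1}$. By data processing, the left side of (5.4) is at least
$$g(\delta'):=2(1-2\delta')\log\frac{1-\delta'}{\delta'}.$$
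Also $\lambda_{i+1}-\lambda_i\le8\alpha$, because $1/(\theta(1-\theta))\le8$ on $[1/6,1/3]$. Summing over $i$ gives
$$S-1\ge\bar r_I-\bar r_0\ge\frac{Ig(\delta')}{8\alpha}\ge\frac{g(\delta')\log^2n}{864\,\epsilon^2}.$$
Let $\delta'$ decrease to $\delta$. For $\delta\le1/3$ we have $(1-\delta)/\delta\ge\delta^{-1/2}$, so $g(\delta)\ge\frac13\log(1/\delta)$. ∎

*Proof of Theorem 3.1.* The two bounds are Theorem 5.5 and Corollary 5.4. For the last claim, write $\epsilon=1/(ny)$ with $y\ge\log^{17}n$. Then $\Lambda\le2\log n+\log_+y$, where $\log_+$ is the positive part of the logarithm. Hence
$$n\epsilon\Lambda^{19}\le C\,\frac{\log^{19}n+\log_+^{19}y}{y}=O(\log^2n),$$
and the term $n\Lambda^{19}/\epsilon$ is $O(\log^2n/\epsilon^2)$. ∎

*Proof of Corollary 3.2.* Take $\delta=1/3$ and $\epsilon=C_1\log n/\sqrt S$, with $C_1$ a large constant. If the constant in the corollary is large enough, then $\epsilon\le\min\{1/30,\,1/(n\log^{17}n)\}$. The machine of Corollary 5.4 then has at most $S$ states. Its mean squared error is at most
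$$\epsilon^2+\sum_{r\ge0}4^{r+1}\epsilon^2\cdot\frac{8^{-r}}3\le4\epsilon^2.$$

Conversely, set $\epsilon=\log n/(60\sqrt S)$. By Markov's inequality, a machine with mean squared error at most $\epsilon^2/3$ has failure probability at most $1/3$. By Theorem 5.5, it has more than $S$ states. ∎

*Proof of Corollary 3.3.* We have $I(X;Y)=H(X)+H(Y)-H(X,Y)$. An expansion in a marginal distribution is also an expansion in the joint distribution, using sets $A\times[n]$ or $[n]\times A$. Apply Lemma 4.1 and Theorem 4.3 to the three entropies with accuracy $\epsilon/3$, and combine the expansions level by level. The bounds of Theorem 4.3 then hold with $n^2$ in place of $n$. The proofs of Corollary 5.4 and Theorem 3.1 give the upper bound.

For the lower bound, a mutual information estimator fed the pairs $(X_t,X_t)$ is an entropy estimator with the same number of states. ∎

## 6. Computational Complexity

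The guarantees concern memory states only. As is standard in this model, the transition table is not charged to memory, and its entries may be arbitrary probabilities. The hash functions are fixed once and built into that table. By the proof of Lemma 4.2, a random choice works for all distributions simultaneously with probability $1-O(\log^2n/n^2)$.

EMR halts almost surely, but it is not sample-efficient. The comparison in Lemma 5.1 waits for events whose probability can be exponentially small in $LW$. The estimators discussed in Section 3.2.1 need only polynomially many samples, so the saving in memory comes with a large increase in running time.

## 7. Conclusions and Future Work

We have determined the memory complexity of entropy estimation up to a universal constant, jointly in $n$, $\epsilon$ and $\delta$, for $\epsilon\le1/(n\log^{17}n)$. It is determined up to logarithmic factors for all $\epsilon\le1/n$. In this range the coefficient of $1/\epsilon^2$ depends only logarithmically on the alphabet size.

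The range $1/n\ll\epsilon\ll1$ is not settled. For fixed $\delta$, and ignoring logarithms, our upper bound there is $n/\epsilon$. Theorem 5.5 and the bound of Berg et al. (2024b) give the lower bound $n+1/\epsilon^2$. The remaining gap is a factor of $\min\{n\epsilon,1/\epsilon\}\le\sqrt n$. We expect the term $n/\epsilon$ to be necessary up to logarithms, but have no proof.

It also remains to be seen whether the same number of states suffices for deterministic machines, or for machines that must converge within polynomially many samples.

## Appendix A. Proof of Lemma 4.1

The intervals $[1/k,2/k]$ cover $[1/k_*,1]$ and overlap only at endpoints. Since $|T_s|\le n$, the omitted part of the integral in (2.2) is at most $n/k_*\le\epsilon/4$.

Let $\nu_k$ be the $q$-point Gauss–Legendre rule on $[1/k,2/k]$. It has positive weights of total mass $1/k$, and it is exact for polynomials of degree less than $q$. Fix $x\in[0,1]$ and put $s_0=3/(2k)$. For $s$ in this interval,
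$$\phi_s(x)=x+\frac{x(1-x)}{x+s_0(1-x)}\sum_{l\ge0}(-w)^l,\qquad w=\frac{(s-s_0)(1-x)}{x+s_0(1-x)},\qquad|w|\le\frac13.$$
The factor before the sum is at most $x/s_0=2kx/3$. Keeping the terms with $l<q$ therefore gives a polynomial in $s$ that is within $kx3^{-q}$ of $\phi_s(x)$. Consequently,
$$\left|\int\phi_s(x)\,\nu_k(ds)-\int_{1/k}^{2/k}\phi_s(x)\,ds\right|\le2x3^{-q}.$$
Summing over $x=p_1,\dots,p_n$ and over $k$ bounds the total quadrature error by $2\cdot3^{-q}\log_2k_*$. This is at most $\epsilon/4$ for some $q=O(\Lambda)$. ∎
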